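# Minimax topic modeling under Zipf's law via polynomial tests on rare words

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic Latent Semantic Indexing model, topics are identified by the words that are specific to them. Under Zipf's law such words may be very rare, and we determine how much information they carry. We consider a fixed number of well-conditioned topics with power-law decay, an unrestricted vocabulary, and a corpus of $M$ words in documents of any common length $N\ge2$. We allow any list of requirements of the form "each topic has $m$ words of frequency at least $\delta$ and purity at least $1-\zeta$". Here $\delta$ is polynomially small in $M$ and lies in the power-law tail, and $m$ is at most a small constant fraction of the number of words that the decay permits at that frequency. For every such list we find the minimax $\ell_1$ rate up to constants, including all logarithmic factors. One estimator attains all these rates in polynomial time without knowing the list or the decay, and its guarantee extends to sufficiently scattered topics. For a fixed power law, one anchor word per topic permits consistent estimation exactly when $\delta\gg(\log M)/M$. A constant fraction of anchor words permits it exactly when $\delta\gg1/(M\log M)$, although almost all of them may then be absent from the corpus. We also show that deleting infrequent words can cost a power of $M$ or destroy consistency.

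## 1 Introduction

Topic models describe count data, such as word counts in documents or taxon counts in microbiome samples, by a few distributions over a vocabulary. In most such data nearly all words are rare, and it is customary to delete the rare ones before fitting the model. This paper determines what those words contribute to the estimation of the topics.

### 1.1 The statistical model

We use the pLSI model of Hofmann (1999). There are $n$ independent documents of $N\ge2$ words each, over a vocabulary of size $p$. The words of document $i$ are drawn independently from the distribution $Aw_i$. The matrices $A\in\mathbb R^{p\times K}$ and $W=[w_1,\dots,w_n]\in\mathbb R^{K\times n}$ are fixed and unknown, and their columns are probability vectors. The number of topics $K\ge2$ is fixed and known. Write
$$M=nN,\qquad L=\log M,\qquad h_j=\sum_{k=1}^KA_{jk}.$$
We call $h_j$ the frequency of word $j$. The loss $\mathcal L(\hat A,A)$ is the entrywise $\ell_1$ distance, minimized over permutations of the columns.

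Following Tran, Liu and Donnat (2023), we express Zipf's law by requiring, for some $q\in(0,1)$ and $s>0$, that the decreasingly ordered entries of each column satisfy
$$jA_{(j)k}^q\le s\qquad\text{for all }j,k.\tag{1}$$
Equivalently, for each $\delta>0$, at most $s\delta^{-q}$ entries of a column are at least $\delta$.

### 1.2 Related works and unaddressed issues

#### 1.2.1 Separability and its relaxations

The factorization $AW$ is not unique without a further condition. The usual one is separability (Donoho and Stodden, 2003; Arora et al., 2012): each topic has an anchor word, which occurs in no other topic. We need a quantitative version that also covers the approximate anchor words of Ding et al. (2015).

**Definition 1 (Specific words).** The matrix $A$ has *$(\delta,m,\zeta)$-specific words* if, for each topic $k$, at least $m$ words satisfy $h_j\ge\delta$ and $A_{jk}\ge(1-\zeta)h_j$.

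Anchor words correspond to $\zeta=0$. A weaker route to identifiability is the sufficiently scattered condition, which Huang et al. (2016) combine with a determinant criterion. Barbarino et al. (2025) prove robustness under an expanded form of that condition, and Javadi and Montanari (2020) do so under a different uniqueness condition. These robustness results assume that every point is observed with small error, which fails for a word seen only a few times. Chen et al. (2023) give finite-sample bounds when the scattering condition is placed on $W$ instead.

#### 1.2.2 Spectral approaches and thresholding

Ke and Wang (2022) obtain the rate $\sqrt{p/M}$ up to logarithms, and Ke and Wang (2024) extend it to shorter documents. They assume $\min_jh_j\gtrsim1/p$ and a corpus in which every word is expected to occur many times. Bing et al. (2020) allow rare words, but require anchor words of frequency at least of order $\log(n\vee p)/N$.

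Tran et al. (2023) remove the polynomial dependence on $p$. Their Thresholded Topic-SCORE (TTS) deletes the words of empirical frequency below a multiple of $\sqrt{\log(n\vee p)/M}$. If each topic has an anchor word safely above that level, then under (1) and regularity conditions its error is at most of order
$$\Big(\frac{\log(n\vee p)}M\Big)^{1/4}+s\Big(\frac{\log(n\vee p)}M\Big)^{(1-q)/2}.\tag{2}$$
They leave the minimax rate under (1) open.

All these guarantees require the identifying words to be frequent enough to be located one at a time. Zipf's law gives no reason for this to hold. As we show, the minimax rate depends on how rare, how numerous and how pure those words are.

#### 1.2.3 Polynomial methods

The closest earlier work in technique is that of Carpentier et al. (2021). They estimate the smallest of $B$ Gaussian means when $m\le B/2$ of them attain the minimum, and find the rate $\log^2(B/m)/\log^{3/2}B$. We borrow their idea of inverting tests built from a Chebyshev polynomial of an exponential, and their use of moment matching. The gain of a logarithm in effective sample size is known from support-size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019).

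Our setting adds several difficulties. The coordinates in which the words should be tested are unknown, the counts are dependent, and the noise level varies over arbitrarily many words. The lower bound must also respect (1) at all frequencies simultaneously.

### 1.3 Our contributions

All results assume that $K$ is fixed and that $A$ and $W$ are well conditioned (Assumption 1).

- We give a polynomial-time procedure (Definition 2) and an oracle inequality for it (Theorem 1). The inequality needs no bound on $p$, no sparsity, no minimum frequency and no anchor words.
- We determine the minimax rate under (1), with $s\ge3$, for every admissible family of requirements as in Definition 1 (Theorem 2). Admissibility means that the frequencies are polynomially small and in the tail of (1), and that $m\le c_0s\delta^{-q}$. The same procedure attains all these rates.
- For fixed $s$, we deduce the exact consistency thresholds for anchor words, and exact rates when purity improves polynomially with rarity (Corollaries 3 and 4).
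- We prove a lower bound for every procedure that deletes infrequent words (Proposition 5).

### 1.4 Notations

We write $A_{j*}$ for row $j$ of $A$, $\mathbf 1$ for the vector of ones and $e_k$ for the canonical basis vectors. For a matrix $H$, let $\|H\|_\square=\max a^\top Hg$ over sign vectors $a,g$. The Chebyshev polynomial of degree $k$ is $T_k$, and the Fejér polynomial is
$$F_k(y)=k^{-2}\sum_{i,i'=0}^{k-1}T_{|i-i'|}(1-2y).$$
Two functions appear throughout:
$$\Gamma(\lambda)=\sqrt{\frac L\lambda}+\frac L\lambda,\qquad\varepsilon(\delta,m,B)=\Big(\frac{\log(eB/m)}{L}\Big)^2\,\Gamma(M\delta).\tag{3}$$
Constants $c,C>0$, and those implicit in $\asymp$, may change from line to line. They depend only on $K$, on the parameters $\kappa$ and $\gamma$ introduced below, and on $q$ when (1) is assumed.

## 2 Our procedure for estimating $A$ and its theoretical properties

### 2.1 The oracle procedure to estimate $A$ given the co-occurrence matrix

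Let $\Sigma=n^{-1}WW^\top$. The matrix $Q=A\Sigma A^\top$ is the average law of a pair of words from one document. Suppose $G\in\{\pm1\}^{p\times K}$ makes $V=\Sigma A^\top G$ invertible. Then
$$QGu=AVu\qquad\text{for all }u\in\mathbb R^K,$$
so the topics are among the vectors $QGu$.

The oracle keeps those $u$ for which $QGu$ is a probability vector. Among them it selects $u_1,\dots,u_K$ with the largest absolute determinant, which is the criterion of Huang et al. (2016). Under separability, the retained vectors $Vu$ fill the probability simplex, and its vertices are selected.

With data, the difficult step is to decide whether $QGu\ge0$, because most entries of this vector are smaller than their noise. We test the entries collectively.

### 2.2 Estimation procedure for $A$ given the corpus

Fix $\gamma\in(0,1)$, and put
$$D=\Big\lfloor\frac{\gamma L}{200(K+3)}\Big\rfloor,\qquad t=\frac{n\lfloor N/2\rfloor}8\asymp M.$$
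Let $\mathcal W$ consist of the following weight functions, each with a scale $b$:

- $w(x)=1-e^{-x/b}$, for $b\in\{1,2,4,\dots\}$ with $b\le2KM$;
- $w(x)=1-F_k(1-e^{-x/D})$, for integers $\sqrt D\le k\le D$, with $b=D/k^2$.

Each is a finite sum $\sum_ic_ie^{-\beta_ix}$ with $\beta_i\in[0,1]$, and each is comparable to $\min(1,x/b)$ by Lemma B.2.

We use the algorithm of Alon and Naor (2006). Given $H$, it finds in polynomial time sign vectors with $a^\top Hg\ge c_*\|H\|_\square$, where $c_*>0$ is an absolute constant.

**Definition 2 (Estimation procedure for $A$).** Let $R=R(K,\kappa)$ be the constant of Lemma A.3.

1. *(Pairing)* Shuffle each document and cut it into $\lfloor N/2\rfloor$ disjoint ordered pairs. Discard each pair with probability $1/2$. Otherwise count it in one of four $p\times p$ tables $X^0,\dots,X^3$, chosen uniformly. Set $\hat Q=X^0/t$.

2. *(Pivoting)* Set $H_1=\hat Q$. For $k=1,\dots,K$, find sign vectors with $a_k^\top H_kg_k\ge c_*\|H_k\|_\square$, and set
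$$H_{k+1}=H_k-\frac{H_kg_ka_k^\top H_k}{a_k^\top H_kg_k}.$$
Let $G=[g_1,\dots,g_K]$ and $\varphi_u=Gu/R$. The candidates are
$$\mathcal U=\{u\in M^{-1}\mathbb Z^K:\ \|u\|_1\le R,\ |\mathbf 1^\top\hat QGu-1|\le M^{-1/2}\}.$$

3. *(Word-by-word test)* Let $n_j=(X^1\mathbf 1)_j$ and $\sigma_j=\sqrt{L(n_j+L)}$. Reject $u$ if $(X^1\varphi_u)_j<-72\sigma_j$ for some $j$.

4. *(Polynomial tests)* Write $T_D(2z-1)=\sum_k\tau_kz^k$. For $w=\sum_ic_ie^{-\beta_ix}\in\mathcal W$, define
$$Y_j(u)=\sum_{k=0}^D\tau_k\prod_{l=1}^p\Big(1-\frac{k\varphi_u(l)}{\sigma_j}\Big)^{X^2_{jl}},\qquad\hat w_j=\sum_ic_i(1-\beta_i)^{(X^3\mathbf 1)_j},$$
with $0^0=1$. Reject $u$ if, for some $w\in\mathcal W$,
$$\sum_j\hat w_jY_j(u)>2\Big(\sum_j\hat w_j+M^\gamma\Big).$$

5. *(Vertex hunting)* Among the surviving candidates, choose $\hat u_1,\dots,\hat u_K$ maximizing $|\det[\hat u_1,\dots,\hat u_K]|$.

6. *(Normalization)* Column $k$ of $\hat A$ is the positive part of $\hat QG\hat u_k$, rescaled to sum to one.

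If $D<4$ or a step cannot be carried out, return an arbitrary topic matrix.

**Remark.** For Poisson tables, $Y_j(u)$ is unbiased for $T_D(2e^{-y_j}-1)$, where $y_j$ is a standardized version of $(QGu)_j$. This quantity lies in $[-1,1]$ when $y_j\ge0$. It grows like $e^{2D\sqrt{|y_j|}}$ when $y_j$ is slightly negative. Thus $m$ negative entries outweigh $B$ others once $|y_j|\gtrsim(\log(eB/m)/D)^2$, even if none is detectable alone.

Exhaustive search in Step 5 takes $M^{O(K^2)}$ arithmetic operations, so the procedure is polynomial in $M$ and $p$ for fixed $K$. We do not propose it for practical use.

### 2.3 Error bounds for $\hat A$

**Assumption 1 (Conditioning).** For some $\kappa\in(0,1)$, we have $\lambda_{\min}(\Sigma)\ge\kappa$ and $\|Av\|_1\ge\kappa\|v\|_1$ for all $v\in\mathbb R^K$.

The condition on $A$ follows from the bound $\sigma_K(A)\ge c\sqrt K$ of Tran et al. (2023), because $\|Av\|_1\ge\|Av\|_2$. Unlike that bound, it does not force any word to be frequent.

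Our guarantee uses a condition weaker than Definition 1. Let $\mathcal C$ be the set of probability vectors $z\in\mathbb R^K$ with $\|z\|_2^2\le1/(K-1-\kappa)$.

**Definition 3 (Scattered words).** The matrix $A$ is *$(\delta,m,\zeta)$-scattered* if, for every $v\in\mathbb R^K$, at least $m$ words with $h_j\ge\delta$ satisfy
$$\frac{A_{j*}v}{h_j}\le\min_{z\in\mathcal C}z^\top v+2\zeta\|v\|_\infty.$$

A matrix with $(\delta,m,\zeta)$-specific words is $(\delta,m,\zeta)$-scattered: use the words specific to a topic $k$ that minimizes $v_k$. Also, $A$ is $(\delta,1,0)$-scattered if the convex hull of $\{A_{j*}/h_j:h_j\ge\delta\}$ contains $\mathcal C$. This is the expanded sufficiently scattered condition studied by Barbarino et al. (2025). For $K\ge3$ it does not require any word to be nearly pure.

Define
$$\Psi(A)=\sum_j\min\Big(h_j,\sqrt{h_j/M}\Big),\qquad B_A(\delta)=M^\gamma+\sum_j\min(1,h_j/\delta).$$

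**Theorem 1 (Oracle inequality).** Under Assumption 1, for all $n$, $p$ and $N\ge2$,
$$\mathbb E\,\mathcal L(\hat A,A)\le C\Big[\Psi(A)+\inf\big\{\zeta+\varepsilon(\delta,m,B_A(\delta))\big\}\Big],$$
where the infimum is over all triples for which $A$ is $(\delta,m,\zeta)$-scattered.

The proof is in Appendices A–D.

## 3 Minimax rates under Zipf's law

### 3.1 Matching upper and lower bounds

A *profile* $\mathcal S$ is any set of triples $(\delta,m,\zeta)$, with $m$ a positive integer and $\zeta\in[0,1]$. It is *admissible* if each triple satisfies
$$M^\gamma\le s\delta^{-q}\le\delta^{-1}\le M^2,\qquad m\le c_0s\delta^{-q}.\tag{4}$$
The first inequality says that (1) permits polynomially many words of frequency $\delta$. The second says that (1) is not vacuous at that frequency.

Let $\Theta(\mathcal S)$ consist of all pairs $(A,W)$, over all finite vocabularies, that satisfy Assumption 1 and (1) and have $(\delta,m,\zeta)$-specific words for every triple in $\mathcal S$. With $\theta=\min\{1,s^{1/(1-q)}/M\}$, put
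$$\psi=\begin{cases}\sqrt\theta,&q<1/2,\\ \sqrt\theta\,\log(e/\theta),&q=1/2,\\ \theta^{1-q},&q>1/2,\end{cases}\qquad\mathcal R(\mathcal S)=1\wedge\inf_{(\delta,m,\zeta)\in\mathcal S}\big\{\zeta+\varepsilon(\delta,m,s\delta^{-q})\big\}.$$

**Theorem 2 (Minimax rate).** Fix $K\ge2$, $q,\gamma\in(0,1)$ and $0<\kappa\le1/(32K)$. There are constants $c_0\in(0,1)$ and $M_0$ such that, for all $n\ge K$ and $N\ge2$ with $M\ge M_0$, all $s\ge3$, and every admissible profile,
$$\inf_{\tilde A}\ \sup_{(A,W)\in\Theta(\mathcal S)}\mathbb E\,\mathcal L(\tilde A,A)\ \asymp\ \psi+\mathcal R(\mathcal S).$$
The estimator of Definition 2 attains this rate without using $s$, $q$ or $\mathcal S$. The same statements hold if specific words are replaced by scattered words in the definition of $\Theta(\mathcal S)$.

The upper bound is proved in Appendix D and the lower bound in Appendix E. The term $\psi$ is the cost of estimating one distribution satisfying (1) from $M$ independent words. The term $\mathcal R(\mathcal S)$ is the cost of separating the topics from one another. The rate depends on $n$ and $N$ only through their product.

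### 3.2 Two consequences

In this subsection $s\ge3$ is fixed, so that $\psi\to0$, and the conditions of Theorem 2 are in force. Constants may also depend on $s$ and on the exponent $\alpha$ below. Both corollaries follow by evaluating (3).

**Corollary 3 (Rare anchor words).** Let $\mathcal S=\{(\delta,m,0)\}$ be admissible, and let $\lambda=M\delta$.

(a) If $m=1$, the minimax risk is of order $\psi+\min\{1,\sqrt{L/\lambda}\}$. It tends to zero if and only if $\lambda/L\to\infty$.

(b) If $m=\lfloor c_0s\delta^{-q}\rfloor$, it is of order
$$\psi+\min\Big\{1,\ \frac1{\lambda L}+\frac1{\sqrt{\lambda L^3}}\Big\}.$$
It tends to zero if and only if $\lambda L\to\infty$.

Part (b) allows $\lambda\to0$. The topics can thus be recovered even when each anchor word is absent from the corpus with probability tending to one.

For $\gamma<q/2$, part (a) with $\delta=\sqrt{L/M}$ gives $(L/M)^{1/4}+\psi$. Over our class, the exponent $1/4$ in (2) is therefore optimal for anchor words at the TTS threshold. The second term of (2) can be replaced by $\psi$, which is roughly its square when $q>1/2$.

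**Corollary 4 (Purity that improves with rarity).** Let $\alpha>0$ and $\gamma<q/(2\alpha+1)$. Let $\mathcal S$ consist of the triples $(\delta,m_\delta,\delta^\alpha)$ for all $\delta$ allowed by (4). The minimax risk is of order
$$\psi+\Big(\frac{\log M}M\Big)^{\frac\alpha{2\alpha+1}}\quad\text{if }m_\delta=1,\qquad\psi+\Big(\frac1{M\log^3M}\Big)^{\frac\alpha{2\alpha+1}}\quad\text{if }m_\delta=\lfloor c_0s\delta^{-q}\rfloor.$$

These classes do not require any anchor word.

### 3.3 The cost of thresholding

**Proposition 5.** Under the conditions of Theorem 2, let $\tau\ge3L$. Suppose an estimator depends on the corpus only through the per-document counts of the words that occur at least $\tau$ times in total. Then its maximal risk over $\Theta(\mathcal S)$ is at least
$$c\,\Big(1\wedge\inf\{\zeta:(\delta,m,\zeta)\in\mathcal S,\ \delta>\tau/(100M)\}\Big).$$

The proof is in Appendix E.4. TTS is such an estimator, with $\tau$ a constant multiple of $\sqrt M$. In Corollary 3 it is therefore inconsistent whenever $\delta=o(M^{-1/2})$, although the minimax risk is polynomially small at, for example, $\delta=M^{-3/4}$. In Corollary 4 its risk is at least $cM^{-\alpha/2}$. This is polynomially larger than the minimax risk when $\alpha<\min\{1/2,2(1-q)\}$.

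## 4 Conclusion and future works

For a fixed number of well-conditioned topics under Zipf's law, Theorem 2 expresses the minimax risk in terms of the frequency, number and purity of the identifying words. Words as rare as $1/(M\log M)$, up to a diverging factor, can suffice to identify the topics.

Three questions remain. First, Theorem 1 is valid outside the range (4), but we do not claim that it is sharp there. In particular, its logarithmic factor may be unnecessary for very frequent anchor words. Second, we have not tracked the dependence on $K$ and $\kappa$. Third, it would be useful to know whether a practical procedure, such as a nonparametric likelihood fit to the word cloud, attains the same rates.

## Appendix A. Poisson tables and properties of $G$

Assumption 1 holds in Appendices A–D. Since $h_j\le K$ and $\sum_jh_j=K$, we have $\Psi(A)\ge M^{-1/2}$. The loss is at most $2K$, so we may assume that $M$ exceeds any fixed constant. The standard inequalities used below can be found in Boucheron et al. (2013).

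Put $\lambda_j=t(Q\mathbf 1)_j$, so that $\sum_j\lambda_j=t$. We have $Q\mathbf 1=A\Sigma\mathbf 1$ and $\kappa\le\Sigma_{kk}\le(\Sigma\mathbf 1)_k\le1$. Hence
$$\lambda_j\asymp Mh_j.$$
Let $\mathbb P^\circ$ be the law under which all entries of the four tables are independent, with $X^i_{jl}\sim\mathrm{Poi}(tQ_{jl})$.

**Lemma A.1.** Every function $Z\ge0$ of the tables satisfies $\mathbb EZ\le2^{K^2/2}(\mathbb E^\circ Z^2)^{1/2}$.

*Proof.* Generate each word by first drawing its topic. Let $\Xi_a$ count the retained pairs with topic pair $a=(k,k')$. Its mean is $\mu_a=4t\Sigma_{kk'}$, and we omit cells with mean zero. The tables are obtained from $\Xi$ by a Markov kernel that maps independent $\mathrm{Poi}(\mu_a)$ variables to $\mathbb P^\circ$. By Cauchy–Schwarz and data processing, it suffices to prove $1+\chi^2\le2^{K^2}$, where $\chi^2$ is the divergence of $\Xi$ from that Poisson law.

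We use the method of Zacharovas and Hwang (2008) in several dimensions. Let $\pi_{ia}$ be the probability that pair $i$ is retained and falls in cell $a$, so that $\sum_a\pi_{ia}=1/2$. Set
$$g(z)=\mathbb E\prod_a(1+z_a)^{\Xi_a}e^{-\mu_az_a}=\prod_i(1+\pi_i^\top z)e^{-\pi_i^\top z}=\sum_\alpha g_\alpha z^\alpha.$$
The coefficients of $(1+z)^xe^{-\mu z}$ in powers of $z$ are the Charlier polynomials in $x$. They form an orthogonal basis of $L^2(\mathrm{Poi}(\mu))$ with squared norms $\mu^k/k!$. Parseval's identity gives
$$1+\chi^2=\sum_\alpha g_\alpha^2\,\alpha!/\mu^\alpha=\mathbb E\big|g\big((\xi_a/\sqrt{\mu_a})_a\big)\big|^2,$$
where the $\xi_a$ are independent standard complex Gaussians. Since $|(1+y)e^{-y}|^2\le e^{|y|^2}$ for complex $y$, Cauchy–Schwarz yields
$$|g(z)|^2\le\exp\sum_i|\pi_i^\top z|^2\le\exp\Big(\frac12\sum_a\mu_a|z_a|^2\Big).$$
Finally, $\mathbb Ee^{|\xi_a|^2/2}=2$. ∎

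We work under $\mathbb P^\circ$ until the end of the proof of Theorem 1. Put
$$\Delta=\|\hat Q-Q\|_\square+M^{-1/2}.$$
The use of this norm for very sparse counts follows Guédon and Vershynin (2016).

**Lemma A.2.** We have $\mathbb E^\circ\Delta^2\le C\Psi(A)^2$.

*Proof.* Subtracting an independent copy of $X^0$ gives
$$t\,\mathbb E^\circ\|\hat Q-Q\|_\square\le\mathbb E\max_{a,g}\sum_i\xi_i\,a(x_i)g(y_i).$$
Here the $(x_i,y_i)$ form a Poisson process of intensity $2tQ$, and the $\xi_i$ are independent random signs. For signs, $a(x)g(y)=|a(x)+g(y)|-1$. By the contraction principle and the symmetry of $Q$, the right side is at most
$$\mathbb E\max_{a,g}\sum_i\xi_i\{a(x_i)+g(y_i)\}=2\sum_j\mathbb E\Big|\sum_{i:x_i=j}\xi_i\Big|\le2\sum_j\min\big(2\lambda_j,\sqrt{2\lambda_j}\big).$$
This is at most $Ct\Psi(A)$. Adding one count changes $\|\hat Q-Q\|_\square$ by at most $1/t$, so the Poisson Poincaré inequality bounds its variance by $1/t$. ∎

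**Lemma A.3.** There are constants $R$ and $c_\Delta>0$, depending only on $K$ and $\kappa$, such that the following hold when $\Delta\le c_\Delta$.

(a) Step 2 succeeds, and $V=\Sigma A^\top G$ satisfies $\|V^{-1}v\|_1\le(R/2)\|v\|_1$ for all $v$.

(b) Every $u\in\mathcal U$ has $\|Vu\|_\infty\le R$ and $|\mathbf 1^\top Vu-1|\le C\Delta\le1/2$.

(c) There are $u_1^\circ,\dots,u_K^\circ\in\mathcal U$ with $Vu_k^\circ\ge0$ and $\|Vu_k^\circ-e_k\|_1\le C\Delta$.

*Proof.* (a) By Assumption 1 and Hahn–Banach, there is $E\in[-1,1]^{p\times K}$ with $E^\top A=\kappa I$. The matrix $E^\top QE=\kappa^2\Sigma$ has smallest singular value at least $\kappa^3$. Therefore $\|Q-H\|_\square\ge\kappa^3/K$ whenever $H$ has rank less than $K$.

The matrix $\hat Q-H_k$ has rank at most $k-1$. Thus each pivot $a_k^\top H_kg_k$ is at least $c_*(\kappa^3/K-\Delta)\ge c$.

Let $G'=[a_1,\dots,a_K]$. Step 2 performs Gaussian elimination on $G'^\top\hat QG$, whose determinant is therefore the product of the pivots. For small $c_\Delta$, it follows that $G'^\top QG=(G'^\top A)V$ has determinant at least $c$. Both factors have entries in $[-1,1]$. Hence $|\det V|\ge c$, and Cramer's rule proves (a).

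(b) Use the bound on the entries of $V$, the identity $\mathbf 1^\top QGu=\mathbf 1^\top Vu$, and $\|(\hat Q-Q)Gu\|_1\le\Delta\|u\|_1$.

(c) Let $z_k=e_k+M^{-2/3}\mathbf 1$ and $\beta_k=\mathbf 1^\top\hat QGV^{-1}z_k=1+O(\Delta)$. Round $V^{-1}z_k/\beta_k$ to $M^{-1}\mathbb Z^K$ to obtain $u_k^\circ$. Rounding changes each entry of $Vu$ by at most $K/M$, and changes $\mathbf 1^\top\hat QGu$ by at most $2K/M$. All the claims follow for large $M$ and small $c_\Delta$. ∎

## Appendix B. Properties of the polynomials

**Lemma B.1.**

(a) The absolute coefficients of $T_k(2z-1)$, and those of $F_k(1-z)$, sum to at most $6^k$.

(b) For $y\ge0$, we have $T_k(1+2y)=\cosh(2k\operatorname{arsinh}\sqrt y)$ and $F_k(-y)\ge1$.

(c) For $y\in[0,1]$ and $k\ge2$, we have $0\le F_k(y)\le\min\{1,1/(k^2y)\}$ and $1-F_k(y)\asymp\min(1,k^2y)$.

*Proof.* The coefficients of $T_k(2z-1)$ alternate in sign, so their absolute sum is $T_k(3)\le6^k$. The polynomial $F_k(1-z)$ is an average of such polynomials of lower degree. This proves (a). Part (b) follows from $T_k(\cosh x)=\cosh kx$.

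For (c), write $y=\sin^2\phi$ with $\phi\in[0,\pi/2]$. Then
$$F_k(y)=\frac{\sin^2k\phi}{k^2\sin^2\phi},\qquad1-F_k(y)=\frac2{k^2}\sum_{i,i'}\sin^2((i-i')\phi).$$
The upper bounds follow from $|\sin k\phi|\le\min(1,k\sin\phi)$. If $k^2y\ge2$, then $F_k(y)\le1/2$. Otherwise $|i-i'|\phi<\pi/\sqrt2$, so each squared sine is at least $c(i-i')^2y$. Summing gives $1-F_k(y)\ge ck^2y$. ∎

**Lemma B.2.** Each $w\in\mathcal W$ satisfies $w(x)\asymp\min(1,x/b)$ on $[0,\infty)$. For every $\lambda\in[1/D,KM]$, some member has $b\asymp\lambda$. Moreover, for $r\ge1$,
$$\mathbb E^\circ\hat w_j=w(\lambda_j),\qquad\mathbb E^\circ|\hat w_j|^r\le C\,7^{Dr}w(\lambda_j).$$

*Proof.* The first claim follows from Lemma B.1(c) and $1-e^{-x}\asymp\min(1,x)$. The second follows from the list of scales. Unbiasedness follows from $\mathbb E(1-\beta)^{\mathrm{Poi}(x)}=e^{-\beta x}$.

For weights of the first kind, $\hat w_j\in[0,1]$, which gives the moment bound. For the second kind, $|\hat w_j|\le7^D$ by Lemma B.1(a), and $\hat w_j=w(0)=0$ when row $j$ of $X^3$ is empty. That row is nonempty with probability at most $\min(1,\lambda_j)$, which is at most $Cw(\lambda_j)$ because $b\le1$. ∎

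The next lemma supplies the priors for the lower bound. Its first-moment estimate is what makes them compatible with (1).

**Lemma B.3.** For an integer $d\ge2$ and $a>0$, there are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $\{-a\}\cup[0,1]$ whose moments agree up to order $d$, and such that
$$\nu_1(\{-a\})\ge e^{-4d\sqrt a},\qquad\int y_+\,d\nu_i(y)\le d^{-2}\quad(i=0,1).$$

*Proof.* Let $y_i=\{1-\cos(i\pi/2d)\}/2$ for $0\le i\le2d$. Let $\ell_i$ be the value at $-a$ of the $i$th Lagrange basis polynomial for these nodes. The sign of $\ell_i$ is $(-1)^i=T_{2d}(1-2y_i)$. Hence
$$\Lambda:=\sum_i|\ell_i|=T_{2d}(1+2a)\le e^{4d\sqrt a}.$$
Put $\rho_i=\ell_iF_d(y_i)/F_d(-a)$. Interpolating $PF_d$ shows that $P(-a)=\sum_i\rho_iP(y_i)$ for every polynomial $P$ of degree at most $d$. By Lemma B.1, $|\rho_i|\le|\ell_i|$ and $|\rho_i|y_i\le|\ell_i|/d^2$.

Let $\nu_0$ give mass $(\rho_i)_+/\Lambda$ to $y_i$. Let $\nu_1$ give mass $(\rho_i)_-/\Lambda$ to $y_i$ and mass $1/\Lambda$ to $-a$. Their moments agree up to order $d$, including their total masses, which are at most one. Place the missing mass at zero in both. ∎

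## Appendix C. Concentration inequalities for the tests

Condition on $X^0$, and assume $\Delta\le c_\Delta$. For $u\in\mathcal U$ we have $\|\varphi_u\|_\infty\le1$. Define
$$x_j(u)=t(Q\varphi_u)_j=\frac tR A_{j*}Vu,\qquad y_j(u)=\frac{x_j(u)}{\sigma_j}.$$

**Lemma C.1.** With probability at least $1-M^{-2}$, the following hold.

(a) For all $j$, we have $(\lambda_j+L)/66\le n_j+L\le9(\lambda_j+L)$.

(b) Every $u\in\mathcal U$ with $Vu\ge0$ passes Step 3.

(c) Every $u\in\mathcal U$ that passes Step 3 has $y_j(u)\ge-144$ for all $j$.

*Proof.* Put $\bar\sigma_j=\sqrt{L(\lambda_j+L)}$. For $\varphi\in\{\mathbf 1,g_1,\dots,g_K\}$, consider the event
$$|(X^1\varphi)_j-t(Q\varphi)_j|>8\bar\sigma_j.$$
If $\lambda_j\ge1$, Bernstein's inequality bounds its probability by $2M^{-8}$. If $\lambda_j<1$, the event requires $n_j\ge7L$, which has probability at most $\lambda_j/\lceil7L\rceil!\le\lambda_jM^{-7}$. Since $\sum_j\lambda_j=t$, all these events are excluded with probability at least $1-M^{-2}$, whatever the value of $p$.

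Taking $\varphi=\mathbf 1$ and using $8\bar\sigma_j\le(\lambda_j+L)/2+32L$ gives (a). In particular $\bar\sigma_j\le9\sigma_j$. By linearity, $|(X^1\varphi_u)_j-x_j(u)|\le72\sigma_j$ for all $u\in\mathcal U$. This proves (b) and (c). ∎

Now also condition on $X^1$, on the event of Lemma C.1. Put
$$\Omega_w=\sum_jw(\lambda_j),\qquad S_w(u)=\sum_jw(\lambda_j)\,T_D\big(2e^{-y_j(u)}-1\big).$$

**Lemma C.2.** With probability at least $1-M^{-2}$, for all $w\in\mathcal W$ and all $u\in\mathcal U$ that pass Step 3,
$$\Big|\sum_j\hat w_jY_j(u)-S_w(u)\Big|\vee\Big|\sum_j\hat w_j-\Omega_w\Big|\le\frac{\Omega_w+M^\gamma}{10}.$$

*Proof.* Let $r=\lceil4(K+3)/\gamma\rceil$, so that $rD\le L\le\sigma_j$. Write $Z_{jk}\ge0$ for the product over $l$ in the definition of $Y_j(u)$. The Poisson generating function gives $\mathbb E^\circ Z_{jk}=e^{-ky_j(u)}$. Hence $\mathbb E^\circ Y_j(u)=T_D(2e^{-y_j(u)}-1)$.

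For $|rz|\le1$ we have $(1+z)^r\le1+rz+r^2z^2$. By Lemma C.1,
$$\mathbb E^\circ Z_{jk}^r\le\exp\Big(-rky_j(u)+\frac{r^2k^2\lambda_j}{\sigma_j^2}\Big)\le\exp\Big(144rD+\frac{66r^2D^2}L\Big)\le e^{210rD}.$$
Thus $\|Y_j(u)\|_{L^r}\le e^{212D}$ by Lemma B.1(a). The variables $\hat w_j$ and $Y_j(u)$ are independent, so Lemma B.2 gives
$$\mathbb E^\circ|\hat w_jY_j(u)|^{r'}\le Ce^{214Dr'}w(\lambda_j)\qquad\text{for }r'\in\{2,r\}.$$
Our choice of $D$ ensures $e^{214D}\le M^{\gamma/4}$. The summands are independent over $j$, and Rosenthal's inequality yields
$$\Big\|\sum_j\hat w_jY_j(u)-S_w(u)\Big\|_{L^r}\le CM^{\gamma/4}(\Omega_w+1)^{1/2}\le CM^{-\gamma/4}(\Omega_w+M^\gamma).$$
The same bound holds for $\sum_j\hat w_j-\Omega_w$. By Markov's inequality, each asserted bound fails with probability at most $CM^{-K-3}$. A union bound over the at most $CM^KL$ pairs $(u,w)$ completes the proof. ∎

**Lemma C.3.** On the events of Lemmas C.1 and C.2, the following hold.

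(a) Every $u\in\mathcal U$ with $Vu\ge0$ survives.

(b) Suppose $u$ survives, $\omega>0$, and at least $m$ words with $h_j\ge\delta$ satisfy $A_{j*}Vu\le-\omega h_j$. Then $\omega\le C\varepsilon(\delta,m,B_A(\delta))$.

*Proof.* (a) All $y_j(u)$ are nonnegative, so $S_w(u)\le\Omega_w$. The left side of the test in Step 4 is at most $1.1(\Omega_w+M^\gamma)$, and the right side is at least $1.8(\Omega_w+M^\gamma)$.

(b) Write $B=B_A(\delta)\ge m$. If $M\delta<1/D$, then $\varepsilon(\delta,m,B)\ge D/L\ge c$. Since $\omega\le\|Vu\|_\infty\le R$, the claim holds.

Otherwise choose $w$ with scale $b\asymp M\delta$. Then $w(\lambda_j)\asymp\min(1,h_j/\delta)$, so $\Omega_w+M^\gamma\le CB$. Since $u$ survives, Lemma C.2 gives $S_w(u)\le2.3(\Omega_w+M^\gamma)$.

The function $x/\sqrt{L(x+L)}$ is increasing and is at least $1/\Gamma(x)$. By Lemma C.1(a), each of the $m$ words therefore satisfies
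$$y_j(u)\le-y_*,\qquad\text{where }y_*=c\,\omega/\Gamma(M\delta).$$
Lemma C.1(c) shows that $y_*\le144$. These words have $w(\lambda_j)\ge c$, and every other word contributes at least $-w(\lambda_j)$ to $S_w(u)$. As $2e^{y_*}-1\ge1+2y_*$, we obtain
$$c\,m\,T_D(1+2y_*)\le S_w(u)+\Omega_w\le CB.$$
By Lemma B.1(b), $T_D(1+2y_*)\ge\frac12e^{cD\sqrt{y_*}}$. Thus $y_*\le C(\log(eB/m)/L)^2$, which is the claim. ∎

## Appendix D. Estimation error of $\hat A$

Let $d(v)=\min_k\|v-e_k\|_2$.

**Lemma D.1.** If $\mathbf 1^\top v=1$ and $\min_{z\in\mathcal C}z^\top v\ge-\omega$ for some $\omega\ge0$, then $\|v\|_2\le1-c\,d(v)+C\omega$.

*Proof.* The cone generated by $\mathcal C$ is the intersection of $\mathbb R_+^K$ with the circular cone $\{z:\mathbf 1^\top z\ge\sqrt{K-1-\kappa}\,\|z\|_2\}$. Both cones contain $\mathbf 1$ in their interiors. The dual of the intersection is therefore the sum of the duals (see also Barbarino et al., 2025), namely
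$$\mathbb R_+^K+\{y:\mathbf 1^\top y\ge\sqrt{1+\kappa}\,\|y\|_2\}.$$
The vector $v'=(v+\omega\mathbf 1)/(1+K\omega)$ lies in this dual. Write $v'=x+y$ accordingly, and put $\beta=\mathbf 1^\top y\ge0$ and $x_*=\max_kx_k$. Then $\|x\|_1=1-\beta$ and
$$\|x\|_2\le\sqrt{x_*(1-\beta)}\le\frac{x_*+1-\beta}2.$$
It follows that
$$\|v'\|_2\le1-\frac{1-\beta-x_*}2-\Big(1-\frac1{\sqrt{1+\kappa}}\Big)\beta\le1-c(1-x_*).$$
Also $d(v')\le2(1-x_*)$, and $\|v-v'\|_2=\omega\|Kv'-\mathbf 1\|_2\le2K\omega$. The claim follows. ∎

**Proof of Theorem 1.** Let $A$ be $(\delta,m,\zeta)$-scattered, and put $\eta=\zeta+\varepsilon(\delta,m,B_A(\delta))$. Suppose that $\Delta+\eta$ is below a small constant and that the events of Lemmas C.1 and C.2 hold.

Let $\hat v_k=V\hat u_k/\mathbf 1^\top V\hat u_k$. By Lemma A.3(b), the denominator is $1+O(\Delta)$ and $\|\hat v_k\|_\infty\le2R$. Definition 3 and Lemma C.3(b) give $\min_{z\in\mathcal C}z^\top\hat v_k\ge-C\eta$. By Lemma D.1,
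$$\|\hat v_k\|_2\le1-c\,d(\hat v_k)+C\eta.$$

The candidates $u_k^\circ$ of Lemma A.3(c) survive. Multiplication by $V$ scales all determinants by the same factor, so Step 5 gives $|\det[\hat v_1,\dots,\hat v_K]|\ge1-C\Delta$. Hadamard's inequality now yields
$$1-C\Delta\le\prod_k\|\hat v_k\|_2\le\exp\Big(C\eta-c\sum_kd(\hat v_k)\Big).$$
Therefore $\sum_kd(\hat v_k)\le C(\Delta+\eta)$. The basis vectors nearest to the $\hat v_k$ are distinct, since the determinant would otherwise be $O(\Delta+\eta)$. After relabeling,
$$\|\hat QG\hat u_k-Ae_k\|_1\le R\Delta+\|V\hat u_k-e_k\|_1\le C(\Delta+\eta).$$
Step 6 at most doubles this error.

When $\Delta+\eta$ is not small, the bound $\mathcal L(\hat A,A)\le C(\Delta+\eta)$ is trivial. It therefore holds outside an event of $\mathbb P^\circ$-probability at most $2M^{-2}$. Lemma A.2 gives $\mathbb E^\circ\mathcal L(\hat A,A)^2\le C(\Psi(A)+\eta)^2$, and Lemma A.1 transfers the bound to the pLSI model. ∎

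**Proof of the upper bound in Theorem 2.** Put $\rho=s^{1/(1-q)}\ge3$. Condition (1) reads $A_{(j)k}\le\bar a_j$, where $\bar a_j=\rho^{-1}(\rho/j)^{1/q}$. Comparison with an integral gives
$$\sum_{j>\rho}\min\Big(\bar a_j,\sqrt{\bar a_j/M}\Big)\asymp\int_1^\infty\min\Big(y^{-1/q},\sqrt{\rho/M}\;y^{-1/(2q)}\Big)dy\asymp\psi.\tag{5}$$
By Cauchy–Schwarz, the largest $\lfloor\rho\rfloor$ entries of a column contribute at most $\sqrt\theta\le\psi$ to the corresponding sum. The function $\min(x,\sqrt{x/M})$ is subadditive, so $\Psi(A)\le C\psi$. Similarly, (4) gives
$$B_A(\delta)\le M^\gamma+K\sum_j\min(1,\bar a_j/\delta)\le Cs\delta^{-q}.$$
Apply Theorem 1, using also that the loss is bounded. The argument applies to scattered words, and hence to specific words. ∎

## Appendix E. Lower bounds

It suffices to treat specific words, which define the smaller class. Throughout, $M$ is large.

### E.1 A family of models

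Let $\mathcal X$ be the set of powers of two $x$ such that some triple in $\mathcal S$ has $\delta\in(x/2,x]$. We call $x$ the scale of that triple. By (4), $|\mathcal X|\le CL$.

For a small constant $c_1$, put $b_x=2\lceil c_1sx^{-q}\rceil$ and $c_0=c_1/4$. Then $b_x\ge cM^\gamma$, and each triple of scale $x$ has $m\le b_x/4$. Since $0<q<1$, summing geometric series and using (4) shows that, for $c_1$ small enough,
$$\sum_xxb_x\le\frac1{20},\qquad5\sum_xb_x\min(1,x/z)\le\frac{sz^{-q}}6\quad\text{for all }z>0.\tag{6}$$
In particular, $\sum_xb_x\le M^2$.

The vocabulary consists of head words $1,\dots,K$ and, for each $x\in\mathcal X$, disjoint blocks $I_{x,1},\dots,I_{x,K},J_x$ of $b_x$ words each. Let the vector $P_k$ equal $1$ at head word $k$ and $2x$ on each $I_{x,k}$. Let $P_1$ also equal $2x$ on each $J_x$. All other entries are zero.

Given $\eta\in(0,1/4]$ and a vector $Y$ supported on $\bigcup_xJ_x$, consider two hypotheses. Under both, topic $k\ne2$ is proportional to $P_k$.

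- Under $\mathsf H_0$, we have $Y\ge0$, and topic 2 is proportional to $P_2+Y$.
- Under $\mathsf H_1$, we have $Y\ge-\eta P_1$, and topic 2 is proportional to $P_2+\eta P_1+Y$.

Divide the documents evenly into $K$ types. Type $k\ne2$ has word distribution proportional to $P_k$, and type 2 has word distribution proportional to $P_1+P_2+Y$. Under either hypothesis, type 2 is a mixture of topics 1 and 2. Call $Y$ *tame* if $\sum_{j\in J_x}(Y_j)_+\le2xb_x$ for every $x$.

**Lemma E.1.** Suppose $Y$ is tame.

(a) Both hypotheses satisfy Assumption 1 and (1).

(b) Under $\mathsf H_0$, every requirement in $\mathcal S$ holds. Under $\mathsf H_1$, a triple of scale $x$ is satisfied if $\zeta\ge2\eta$, or if at least $m$ words of $J_x$ have $Y_j=-2\eta x$.

(c) Any two topic matrices from different hypotheses, each with a tame $Y$, are at distance at least $\eta/2$.

*Proof.* (a) In an unnormalized column, the words of scale $x$ have at most $3b_x$ nonzero entries and total mass at most $5xb_x$. By (6), each column sum lies in $[1,3/2]$. For $z\le1$, at most $2+sz^{-q}/6$ entries of a column are at least $z$. Since $s\ge3$ and normalization only decreases entries, (1) holds.

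The rest of the proof uses only that the column sums lie in $[1,2]$. The unnormalized head rows form $I$ or $I+\eta e_1e_2^\top$, so $\|Av\|_1\ge\|v\|_1/4$. Type 2 gives weight at least $1/3$ to topic 2. The $K\times K$ matrix of type weights therefore has an inverse of operator norm at most $4$. Each type contains at least $n/(2K)$ documents, so $\lambda_{\min}(\Sigma)\ge1/(32K)$.

(b) The words in $I_{x,k}$ have frequency at least $x$. They are anchor words, except for $k=1$ under $\mathsf H_1$, in which case $A_{j2}\le2\eta A_{j1}$. Under $\mathsf H_1$, a word of $J_x$ with $Y_j=-2\eta x$ is an anchor word for topic 1 of frequency at least $x$.

(c) The entry $A_{12}$ is zero under $\mathsf H_0$ and at least $\eta/2$ under $\mathsf H_1$. A permutation that moves column 2 costs at least $1/2$ in head row 2. ∎

In Sections E.2 and E.3 we give the statistician independent Poisson counts for each word and each type, with means $2M$ times the unnormalized type vectors. With probability at least $1-Ke^{-M/4}$, every type has at least $M$ words in total. Given the totals, the words are independent draws from the type distributions. The corpus can thus be simulated from these counts up to total variation $Ke^{-M/4}$, by a rule that does not depend on the parameters.

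### E.2 The term $\mathcal R(\mathcal S)$

Write $\mathcal R=\mathcal R(\mathcal S)$, and take $\eta=c_2\mathcal R$ for a small constant $c_2\le1/4$. Every triple with $\zeta<2\eta$ satisfies
$$\varepsilon(\delta,m,s\delta^{-q})\ge\mathcal R/2.\tag{7}$$
If there is no such triple of scale $x$, set $Y=0$ on $J_x$. Otherwise let $(\delta_x,m_x,\zeta_x)$ be one with the largest $m$, and put
$$d=\lceil100L\rceil,\qquad U_x=x\min\{\Gamma(Mx),d^2\},\qquad a_x=2\eta x/U_x.$$
We have $\log(b_x/m_x)\ge c\log(es\delta_x^{-q}/m_x)$ and $\Gamma(Mx)\ge\Gamma(M\delta_x)/2$. Hence (7) gives
$$\Big(\frac{\log(b_x/m_x)}{8d}\Big)^2\frac{U_x}x\ge c\mathcal R.$$
For small $c_2$, it follows that
$$a_x\le\Big(\frac{\log(b_x/m_x)}{8d}\Big)^2\le1.\tag{8}$$

Under $\mathsf H_i$, let $Y_j=U_xy_j$ for $j\in J_x$. The $y_j$ are independent, with the law $\nu_i$ of Lemma B.3 for the parameters $d$ and $a_x$.

*The priors concentrate on $\Theta(\mathcal S)$.* By Hoeffding's inequality, $\sum_{j\in J_x}(y_j)_+\le2b_x/d^2$ except with probability $e^{-2b_x/d^4}$. Since $U_x\le xd^2$, this is the tameness condition at scale $x$.

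By (8), $\nu_1(\{-a_x\})\ge\sqrt{m_x/b_x}$. Under $\mathsf H_1$, the number of $j\in J_x$ with $Y_j=-2\eta x$ is thus binomial with mean at least
$$\sqrt{m_xb_x}\ge\max\big(2m_x,\sqrt{b_x}\big).$$
It is at least $m_x$ except with probability $e^{-\sqrt{b_x}/8}$. Because $b_x\ge cM^\gamma$, a union bound over $\mathcal X$ and Lemma E.1 show that each prior gives $\Theta(\mathcal S)$ probability $1-o(1)$.

*The priors are indistinguishable.* Only the type-2 counts in the blocks $J_x$ have different laws. These counts are independent. Each has a Poisson mixture law $f_i$, with random mean $\mu=2M(2x+U_xy)$ and $y\sim\nu_i$.

Put $\mu_0=2M(2x+U_x)$. Since $|y|\le1$ and $MU_x\le\sqrt{LMx}+L$,
$$\frac{(\mu-\mu_0)^2}{\mu_0}\le\frac{8(MU_x)^2}{2Mx+MU_x}\le16L.$$
Let $\mathsf p_\mu$ be the Poisson mass function. It satisfies
$$\sum_l\frac{\mathsf p_\mu(l)\,\mathsf p_{\mu'}(l)}{\mathsf p_{\mu_0}(l)}=\exp\frac{(\mu-\mu_0)(\mu'-\mu_0)}{\mu_0}.$$
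Expanding the exponential and using the matching moments gives
$$\|f_0-f_1\|_1^2\le\sum_l\frac{(f_0(l)-f_1(l))^2}{\mathsf p_{\mu_0}(l)}=\sum_{k>d}\frac{\{\mathbb E_{\nu_0}(\mu-\mu_0)^k-\mathbb E_{\nu_1}(\mu-\mu_0)^k\}^2}{k!\,\mu_0^k}\le4\sum_{k>d}\frac{(16L)^k}{k!}.$$
The last expression is at most $4\cdot2^{-d}\le4M^{-69}$. There are at most $M^2$ such counts, so the two marginal laws of the corpus are at total variation distance $o(1)$.

By Lemma E.1(c), an estimator with loss below $\eta/4$ identifies the hypothesis. Every estimator therefore has loss at least $\eta/4$ with probability at least $1/2-o(1)$ at some point of $\Theta(\mathcal S)$. The minimax risk is at least $c\mathcal R(\mathcal S)$. ∎

### E.3 The term $\psi$

Use $\mathsf H_0$ with $Y=0$. Append to $P_1$ new words indexed by $\rho<j\le j_{\max}$, with entries $a_j(1+\xi_j\vartheta_j)$, where
$$\xi_j\in\{\pm1\},\qquad a_j=c_3\bar a_j,\qquad\vartheta_j=\tfrac12\min\{1,(Ma_j)^{-1/2}\}.$$
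By (5), we can choose $j_{\max}$ so that $\sum_ja_j\vartheta_j\ge c\psi$. For small $c_3$, the new entries have total mass at most $1/2$, and at most $sz^{-q}/6$ of them are at least $z$. The proof of Lemma E.1 then shows that all these models lie in $\Theta(\mathcal S)$.

We have $P_1=Ae_1/A_{11}$ with $A_{11}\ge1/2$, and a permutation that moves column 1 costs at least $1/2$. Hence the distance between the models with signs $\xi$ and $\xi'$ is at least $c\sum_ja_j\vartheta_j|\xi_j-\xi_j'|$.

Flipping one sign changes two Poisson means, with total Kullback–Leibler divergence at most $32Ma_j\vartheta_j^2\le8$. Assouad's lemma (Tsybakov, 2009) gives the lower bound $c\psi$ in the Poisson experiment. The simulation error is negligible because $\psi\ge M^{-1/2}$. Together with Section E.2, this proves the lower bound in Theorem 2. ∎

### E.4 Proof of Proposition 5

Let $\mathcal R_\tau$ be the quantity in parentheses in the statement. We may assume that it is positive, and we take $\eta=\mathcal R_\tau/4$.

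Under $\mathsf H_0$, set $Y=0$. Under $\mathsf H_1$, on each $J_x$ with $x\le\tau/(50M)$, set $Y=-2\eta x$ on half of the words and $Y=2\eta x$ on the other half. Set $Y=0$ elsewhere.

Both vectors are tame. Triples with $\delta\le\tau/(100M)$ have scale at most $\tau/(50M)$, and all other triples have $\zeta\ge2\eta$. By Lemma E.1, both models lie in $\Theta(\mathcal S)$, and they are at distance at least $\eta/2$.

Since $\sum_jY_j=0$, the word distributions of the two models agree outside the modified blocks. The corpora can therefore be coupled to agree on all other words. Each word in a modified block has expected total count at most $3xM\le3\tau/50$. It occurs at least $\tau$ times with probability at most $(3e/50)^\tau\le M^{-3}$, and there are at most $M^2$ such words.

With probability at least $1-2/M$, the estimator therefore receives the same input under both models. Its risk under one of them is at least $c\eta$. ∎
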